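# BEST RESPONSE CONVERGENCE IN DISCRETE TIME: THE EXACT THRESHOLD FOR HEDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Hedge is run round by round and a player's strategy tends to a pure action, does that action end up as the best response? A recent paper answered the continuous-time version of this question in one symmetric family of games. With learning rates $t^{-\alpha}$, the best response settles if $\alpha>3/7$, and keeps switching from almost every initialization if $\alpha<3/7$. We determine the exact threshold in discrete as well as continuous time, for generic zero-sum games with such a boundary equilibrium. The exponent $3/7$ itself is stable, and the transition occurs at the rate $t^{-3/7}(\log t)^{4/7}$. In the original games we also describe the set of initializations whose best response settles. It is the whole space for asymptotically smaller rates, has positive finite volume at the critical rate, and is a single point for asymptotically larger rates. Finally, we bound from below how often the best response switches. The results cover inspection games, for which only simulations were available.

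## 1 INTRODUCTION

A learner may put nearly all its probability on one action while another action earns more against the opponent's current strategy. The paper *Best Response Convergence* [1] showed that this can recur forever along a convergent trajectory of Hedge. Its basic example is the following game.

| | $B_0$ | $B_1$ |
|---|---|---|
| $A_0$ | $(1,0)$ | $(0,0)$ |
| $A_1$ | $(0,1)$ | $(2,0)$ |

Play tends to $\Pr(A_0)=1$ and $\Pr(B_1)=1/3$, where the *alternative* $A_1$ ties with $A_0$. Theorem 3 of [1] treats a symmetric version with $k$ alternatives, in continuous time, with learning rates $t^{-\alpha_A}$ and $t^{-\alpha_B}$. If $5\alpha_A+2\alpha_B>3$, then $A_0$ is eventually the unique best response. If $5\alpha_A+2\alpha_B<3$, the best response switches infinitely often from almost every initialization.

**Open questions.** That theorem leaves four issues unresolved.

- **Discrete time.** The round-by-round algorithm is only simulated in [1], which names the accumulation of discretization error as an obstacle. Near interior equilibria, discretization does change the behavior of multiplicative weights [2, 5].
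- **Other games.** The theorem does not cover the inspection games used in the experiments of [1].
- **The critical line.** No best-response claim is made when $5\alpha_A+2\alpha_B=3$.
- **The exceptional set.** The initializations that escape switching are known only to form a null set.

**Contributions.** We address all four. For learning rates $\eta^A_t$ and $\eta^B_t$, the deciding quantity is

$$\Lambda\doteq\lim_{t\to\infty}\frac{t^3(\eta^A_t)^5(\eta^B_t)^2}{(\log t)^4}\in[0,\infty].\tag{1}$$

*An exact threshold in discrete and continuous time.* We consider zero-sum games in which A's unique maximin strategy is pure, under a generic regularity condition. The best response always settles if $\Lambda=0$, and almost never does if $\Lambda=\infty$ (Theorem 1).

*The exceptional initializations.* In a subclass containing the games of [1], exactly one initialization escapes switching when $\Lambda=\infty$. When $0<\Lambda<\infty$, both behaviors have positive measure (Theorem 2).

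*The frequency and size of switches.* For power-law rates, we find the order of the payoff lost by each tied action. We also give a polynomial lower bound on the number of switches (Proposition 2).

## 2 RELATED WORK

**Best responses near non-strict equilibria.** The closest work is [1], and we know of no later improvement of its threshold theorem. It also obtains sharp payoff rates for one alternative and equal exponents in continuous time, and it treats other regularizers. Exponential weights near non-strict equilibria are studied in [7, 14], and non-convergence of fictitious play to a single equilibrium in [12]. Those papers concern strategies rather than current best responses.

**Last iterates in zero-sum games.** With a constant rate and an interior equilibrium, continuous-time regularized learning is recurrent [11], while discrete multiplicative weights move toward the boundary [2]. Optimistic updates restore convergence; see [13] for a recent result. We study the unmodified update, for all exponents in $(0,1)$.

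**Dynamical-systems methods.** We take several ideas from [1]: centering at a moving reference path, measuring deviations by convex potentials, adding a product of deviations to the energy, averaging the derivative of that product, and excluding exceptional behavior by volume. The Hamiltonian structure of zero-sum learning appears in [3], and volume expansion of the discrete update in [5]. Interpolating iterates is standard [4, 8]. So are the adiabatic invariance of energy divided by frequency [9], iterated approximation of slow motions [10], and the Lyapunov–Perron method [6].

Two steps are new. We bound the discretization error by an integrable multiple of the energy, even for large oscillations. We also prove a dichotomy: each trajectory either follows the reference path to very high order or oscillates with an amplitude of known order.

## 3 MODEL AND BOUNDARY GAMES

Player A has actions $A_0,\dots,A_m$, and player B has finitely many actions $B_j$. At $(A_i,B_j)$, B pays $M_{ij}$ to A. Games with payoffs $c_AM_{ij}+f(j)$ and $-c_BM_{ij}+f'(i)$, where $c_A,c_B>0$, reduce to this case. The terms $f,f'$ affect neither Hedge nor best responses, and $c_A,c_B$ can be absorbed into the rates.

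**Hedge.** Time runs over $\{1,2,\dots\}$ or $[1,\infty)$. We write $Df(t)$ for $f(t+1)-f(t)$ in the first case and for $\dot f(t)$ in the second. From arbitrary finite scores $U^A(1),U^B(1)$, called the *initialization*, play follows

$$y=\operatorname{softmax}(\eta^A_tU^A),\quad q=\operatorname{softmax}(\eta^B_tU^B),\qquad DU^A=Mq,\quad DU^B=-M^\top y.\tag{2}$$

The rates are $\eta^n_t\doteq c_nt^{-\alpha_n}(1+\log t)^{\theta_n}$, with $c_n>0$, $\alpha_n\in(0,1)$ and $\theta_n\in\mathbb R$. They are *power laws* if $\theta_A=\theta_B=0$. "Almost every" refers to Lebesgue measure. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, for large $t$.

**Boundary games.** Suppose that $A_0$ is A's unique maximin strategy, and normalize the value to zero. Then $M_{0j}\ge0$ for all $j$. Let $J\doteq\{j:M_{0j}=0\}$, and let $\lambda$ minimize

$$\phi(w)\doteq\log\sum_{j\in J}\exp\Big(-\sum_{i\ge1}w_iM_{ij}\Big)\qquad\text{over }w\in[0,\infty)^m.$$

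Let $q^\star$ be the distribution on $J$ with $q^\star_j\propto\exp(-\sum_{i\ge 1}\lambda_iM_{ij})$. The *alternatives* are the actions $A_i$, $i\ge1$, with $(Mq^\star)_i=0$. We label them $A_1,\dots,A_k$ and set $G\doteq(M_{ij})_{1\le i\le k,\,j\in J}$.

**Definition 1 (Regular boundary game).** The game is a *regular boundary game* if $k\ge1$, the rows of $G$ are linearly independent, and $\lambda_1,\dots,\lambda_k>0$. It is *reduced* if, in addition, $k=m$ and $J$ contains all of B's actions.

**Proposition 1.** *A minimizer $\lambda$ exists, and $q^\star$ is B's minimax strategy of largest entropy. In a regular boundary game, $\lambda$ is unique, and the rows of $G$ together with $\mathbf 1$ are linearly independent. For any fixed row $0$, almost every game in which $A_0$ is the unique maximin strategy either is regular or has $k=0$.*

When $k=0$ there is no tie, and $A_0$ is eventually the unique best response for all rates (Lemma 1). The $k$-boundary games of [1] are reduced (Section 5).

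**Coordinates.** In a regular boundary game, we define $X,H\in\mathbb R^k$ and $v\in\mathbb R^J$ by

$$X_i\doteq U^A_0-U^A_i,\qquad (U^B_j)_{j\in J}=v-G^\top H+\text{const}\cdot\mathbf 1,\tag{3}$$

where $v$ is orthogonal to $\mathbf 1$ and to the rows of $G$. In a reduced game, $v$ is conserved. If $|J|=k+1$, as in [1], then $v=0$. We identify initializations that differ by adding a constant to all of one player's scores. For each $v$, the initializations of a reduced game are then the points $(X(1),H(1))\in\mathbb R^{2k}$.

## 4 RESULTS

We first locate the threshold, then describe the exceptional initializations, and finally quantify the switching. Every statement holds in both discrete and continuous time.

**Definition 2.** A trajectory is *stable* if $A_0$ is A's unique best response to $q(t)$ for all large $t$. It *switches* if no action of A is a best response to $q(t)$ for all large $t$.

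**The threshold.**

**Theorem 1.** *In a regular boundary game, every trajectory converges to $y_0=1$ and $q=q^\star$. Moreover:*

*(i) If $\Lambda=0$, every trajectory is stable.*

*(ii) If $\Lambda=\infty$, the trajectory switches for almost every initialization.*

For power laws, $\Lambda=0$ when $5\alpha_A+2\alpha_B\ge3$, and $\Lambda=\infty$ otherwise. Theorem 1 therefore contains Theorem 3 of [1] and decides its equality case.

The advantage of $A_0$ over an alternative is a positive drift of order $\log t/(t\eta^A_t)$ plus an oscillation. Near the threshold, the oscillation has amplitude of order $(\eta^A_t(\eta^B_t)^2/t)^{1/4}$. Equation 1 is the fourth power of the ratio of amplitude to drift.

Discretization does not move the threshold because A rarely leaves $A_0$. One round causes a relative energy error of roughly $\eta^A_t\eta^B_t(1-y_0)$. The total of $1-y_0$ up to time $t$ is $O(1/\eta^B_t)$, so these errors are summable for every $\alpha_A>0$.

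**The exceptional initializations.**

**Theorem 2.** *Fix a reduced game and a value of $v$, and consider the initializations in $\mathbb R^{2k}$.*

*(i) If $\Lambda=\infty$, exactly one is stable, and all the others switch.*

*(ii) If $0<\Lambda<\infty$, the stable ones include a nonempty open set, and all those outside a set of finite measure switch.*

Table 1: Stable initializations in the games of [1], for the common rate $t^{-\alpha}(1+\log t)^\theta$.

| Rate | Stable set |
|---|---|
| $\alpha>3/7$, or $\alpha=3/7$ and $\theta<4/7$ | all of $\mathbb R^{2k}$ |
| $\alpha=3/7$ and $\theta=4/7$ | positive finite volume |
| $\alpha<3/7$, or $\alpha=3/7$ and $\theta>4/7$ | one point |

**Frequency and size of switches.** Let $\operatorname{loss}_i(t)\doteq\max_l(Mq(t))_l-(Mq(t))_i$, and set

$$\delta\doteq\max\Big\{\frac{1+\alpha_B}3,\frac{1+\alpha_A+2\alpha_B}4\Big\},\qquad \delta'\doteq\min\Big\{\frac{1+\alpha_B}3,\frac{1-\alpha_A}2\Big\}.$$

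**Proposition 2.** *Consider a switching trajectory in a regular boundary game with power-law rates. For each $0\le i\le k$, we have $\operatorname{loss}_i(t)=O(t^{-\delta})$, and the average of $\operatorname{loss}_i$ over $[T,2T]$ is $\asymp T^{-\delta}$. Under any tie-breaking rule, the best response changes $\gtrsim T^{\delta'}$ times in $[T,2T]$.*

For equal exponents, $\delta$ agrees with the exponent that [1, Propositions 3 and 5] obtain for $k=1$ in continuous time.

## 5 EXAMPLES

**The $k$-boundary games.** Definition 2 of [1] reduces to $M_{0j}=0$ and $M_{ij}=\mathbf 1\{i=j\}-\bar q$, for $1\le i\le k$ and $0\le j\le k$, with $0<\bar q<1/(k+1)$. Here $\lambda_i=\log((1-k\bar q)/\bar q)>0$ and $q^\star_i=\bar q$ for $i\ge1$. Subtracting column $0$ from the others shows that the rows of $G$ are independent. These games are therefore reduced.

**Inspection with unequal activities.** Let $M_{0j}=0$ and $M_{ij}=f_i(\bar q_i-\mathbf 1\{i=j\})$, for $1\le i\le m$ and $0\le j\le m$. Here $f_i>0$ is the fine for violation $i$, and $\bar q_i>0$ is the inspection probability that deters it. Assume $\sum_i\bar q_i<1$. Then

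$$q^\star_i=\max\{\bar q_i,q^\star_0\},\qquad \lambda_i=f_i^{-1}\log(q^\star_i/q^\star_0),$$

with $q^\star_0$ fixed by normalization. The game is regular if some $\bar q_i$ exceeds $q^\star_0$ and none equals it.

**The simulations of [1].** The inspection games simulated there have $f_i=1$ and $\bar q_i=2/(2k+1)$. They are reduced, with $\lambda_i=\log2$. At $\alpha=1/2$, every trajectory is stable. At $\alpha=1/4$, all but one switch, with $\gtrsim T^{3/8}$ changes in $[T,2T]$. This proves the behavior suggested by both the continuous and the discrete experiments.

## 6 CONCLUSION

The exponent $3/7$ governs the round-by-round algorithm in every regular boundary game, and the exact transition is given by Equation 1. We have not treated the null set of irregular games, general-sum games that do not reduce to zero-sum ones, or sampled feedback. We also prove only a lower bound on the number of switches.

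**Use of artificial intelligence.** A language model produced the arguments and the text. No simulations or machine checks were run.

## REFERENCES

[1] Anonymous. Best response convergence. Under review at ICLR 2027.

[2] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. In *EC*, 2018.

[3] J. P. Bailey and G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. arXiv:1903.01720, 2019.

[4] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pp. 1–68, 1999.

[5] Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in MinMax optimization: Chaos and butterfly effects of online learning in zero-sum games. In *COLT*, 2019.

[6] W. A. Coppel. *Stability and Asymptotic Behavior of Differential Equations*. Heath, 1965.

[7] M. d'Andrea, F. Gensbittel, and J. Renault. Games played by exponential weights algorithms. arXiv:2407.06676, 2024.

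[8] J. Kwon and P. Mertikopoulos. A continuous-time approach to online optimization. *Journal of Dynamics and Games*, 4(2):125–148, 2017.

[9] J. E. Littlewood. Lorentz's pendulum problem. *Annals of Physics*, 21:233–242, 1963.

[10] R. S. MacKay. Slow manifolds. In *Energy Localisation and Transfer*. World Scientific, 2004.

[11] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *SODA*, 2018.

[12] J. Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.

[13] F. Orabona. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773, 2026.

[14] G. Wang, K. Acharya, L. Lakshmikanthan, J. Ziani, and V. Muthukumar. Last-iterate convergence for symmetric, general-sum, $2\times2$ games under the exponential weights dynamic. arXiv:2502.08063, 2025.

## A BOUNDARY GAMES AND GLOBAL ESTIMATES

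**Conventions.** We write $a\doteq1/\eta^A_t$ and $b\doteq1/\eta^B_t$. Both are eventually increasing and concave. Their local exponents are

$$\hat\alpha\doteq t\dot a/a\to\alpha_A,\qquad\hat\beta\doteq t\dot b/b\to\alpha_B,\qquad\hat\gamma\doteq t\ddot b/\dot b\to\alpha_B-1.$$

We set $[t]\doteq\lfloor t\rfloor$ in discrete time and $[t]\doteq t$ in continuous time. The positive constants $c,C$ may change between lines. A quantity is *negligible* if it is $O(t^{-N})$ for every $N$. For a distribution $\pi$ with entropy $\operatorname{Ent}(\pi)$ and any vector $z$, Gibbs' inequality reads

$$\operatorname{Ent}(\pi)\le\pi\cdot z+\log\textstyle\sum_ie^{-z_i}.\tag{4}$$

**Proof of Proposition 1.** Some distribution $q^\circ$ on $J$ has $(Mq^\circ)_i<0$ for all $i\ge1$. Otherwise, the minimax theorem gives a mixture of $A_1,\dots,A_m$ earning at least zero against every column in $J$. Adding a little of it to $A_0$ would give a second maximin strategy.

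Since $\phi(w)\ge-\sum_iw_i(Mq^\circ)_i\ge c|w|$, a minimizer exists. Its first-order conditions are $(Mq^\star)_i\le0$ and $\lambda_i(Mq^\star)_i=0$. Hence $q^\star$ is minimax and $\operatorname{Ent}(q^\star)=\phi(\lambda)$. Put $\lambda_0\doteq0$. Every minimax $q$ is supported on $J$, and (4) gives $\operatorname{Ent}(q)\le\lambda^\top Mq+\phi(\lambda)\le\phi(\lambda)$. So $q^\star$ is the unique entropy maximizer.

In a regular game, $Gq^\star=0$ and $\mathbf 1\cdot q^\star=1$ show that $\mathbf 1$ is outside the row space of $G$. Every minimizer is supported on $\{1,\dots,k\}$ and yields $q^\star$, so the minimizer is unique.

For almost every game, all square submatrices of rows $1,\dots,m$ are nonsingular. Then $Gq^\star=0$ forces $k<|J|$, and the rows of $G$ are independent. Suppose that $\lambda_i=0$ for an alternative $A_i$. Deleting row $i$ leaves $q^\star$ unchanged, so $(Mq^\star)_i=0$ places row $i$ in a hyperplane determined by the other rows. By Fubini's theorem, this happens only on a null set. □

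**Lemma 1.** *Suppose that the game is regular or $k=0$. Along every trajectory,*

$$\frac1b\int_1^ty_i([u])\,du\to\lambda_i\quad(i\ge1),\qquad q\to q^\star,\qquad a\log\frac1{y_0}=o(b).$$

*The probabilities $y_i$ for $i>k$ and $q_j$ for $j\notin J$ are negligible.*

*Proof.* In discrete time, interpolate the scores linearly and define $y,q$ at real times by the softmax formulas in (2). The scores are $O(t)$, so $U^A/a$ and $U^B/b$ have derivatives $O(1/a)$ and $O(1/b)$. Thus each probability at time $t$ is $1+o(1)$ times its value at $[t]$. Define

$$\mathcal H\doteq a\log\sum_ie^{U^A_i/a}+b\log\sum_je^{U^B_j/b},\qquad\epsilon\doteq1-y_0+\sum_{j\notin J}q_j,\qquad N\doteq\int_1^t\epsilon([u])\,du.$$

Differentiation gives

$$\dot{\mathcal H}=\dot a\operatorname{Ent}(y)+\dot b\operatorname{Ent}(q)+\sum_{i,j}M_{ij}\big(y_i(t)q_j([t])-y_i([t])q_j(t)\big).$$

The sum is $o(\epsilon)$, because $M_{0j}=0$ on $J$. Equation 4 with $z_i=2\log t\cdot\mathbf 1\{i\ne0\}$ gives $\operatorname{Ent}(y)\le2\epsilon\log t+O(t^{-2})$. Since $\dot a\log t\to0$, for large $t$ we have

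$$\dot{\mathcal H}\le\dot b\operatorname{Ent}(q)+o(\epsilon)+O(t^{-2}).\tag{5}$$

**A first bound.** With $q^\circ$ as above, the dynamics give

$$U^A_0\ge c\int_1^t\sum_{j\notin J}q_j([u])\,du-C,\qquad q^\circ\cdot U^B\ge c\int_1^t(1-y_0([u]))\,du-C.$$

Also $\mathcal H\ge U^A_i+q^\circ\cdot U^B$ for every $i$. Taking $i=0$ and integrating (5) yields $cN-C\le\mathcal H\le Cb+o(N)$. Therefore $N\le Cb$, $\mathcal H\le Cb$, and $U^A_i\le Cb$ for all $i$.

**The sharp bound.** Equation 4 with $z_j=(M^\top\lambda)_j+2\log t\cdot\mathbf 1\{j\notin J\}$ gives

$$\operatorname{Ent}(q)\le\phi(\lambda)+\lambda\cdot\dot U^A+2\epsilon\log t+o(1).$$

Since $\lambda\ge0$ and eventually $\ddot b<0$, integration by parts from a fixed large time gives

$$\int^t\dot b\,\lambda\cdot\dot U^A\le C\Big(1+\dot bb+\int^t|\ddot b|\,b\Big)=o(b).$$

As $\dot b\log t\to0$ and $N\le Cb$, Equation 5 now yields $\mathcal H\le b\,\phi(\lambda)+o(b)$.

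On the other hand, set $w_i\doteq b^{-1}\int_1^ty_i([u])\,du$ for $i\ge1$. Since $U_0^A\ge -C$, we have

$$\mathcal H\ge a\log(1/y_0)+b\,\phi(w)-C.$$

The vector $w$ is bounded, and $\lambda$ is the unique minimizer of $\phi$. Hence $w\to\lambda$ and $a\log(1/y_0)=o(b)$.

Next, $U^B_j=-M_{0j}t+O(b)$, so $q_j\le e^{-ct/b}$ eventually for $j\notin J$. Together with $w\to\lambda$, this gives $q\to q^\star$. For $i>k$ we have $(Mq^\star)_i<0$, so eventually $U^A_0-U^A_i\ge ct$ and $y_i\le e^{-ct/a}$. □

## B BEST-RESPONSE THRESHOLD PROOFS

**Proof Overview.**

1. **We build an accurate reference path.** It solves the equations of motion, discrete or continuous, up to $O(t^{-L})$ (Lemma 2).
2. **We derive one energy identity.** It has a free parameter and includes the discretization error (Lemmas 3 and 4).
3. **We classify trajectories.** Three choices of the parameter show that each trajectory is either *slow* or *oscillating*, and give its amplitude (Lemmas 5 and 6).
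4. **We compare amplitude with drift.** This decides the best response (Lemma 7).
5. **We count slow trajectories.** They form a null set, and a reduced game has exactly one for each $v$ (Lemmas 8 and 9).

Throughout, the game is regular, $d$ is the total number of actions, and $L\doteq2d+20$. We now write $\lambda$ for $(\lambda_1,\dots,\lambda_k)$.

### The Reference Path

By Lemma 1, $H/b\to\lambda$ and $Dv(t)$ is negligible. Hence $v(t)$ differs negligibly from a limit, which we call $v$. Define

$$\Phi_t(H)\doteq b\log\sum_{j\in J}e^{(v-G^\top H)_j/b},\qquad\Psi_t(X)\doteq a\log\Big(1+\sum_{i=1}^ke^{-X_i/a}\Big).$$

Up to negligible errors, which vanish in a reduced game,

$$DX=\nabla\Phi_t(H),\qquad DH=-\nabla\Psi_t(X).\tag{6}$$

The vector $x\doteq DX$ lists the current advantages of $A_0$ over the alternatives. It tends to zero.

We have $\nabla\Phi_t(H)=\mathsf F(H/b,v/b)$, where $\mathsf F(w,z)\doteq-G\pi$ and $\pi\doteq\operatorname{softmax}(z-G^\top w)$. The Jacobian $\mathsf C\doteq\partial_w\mathsf F=G(\operatorname{diag}\pi-\pi\pi^\top)G^\top$ is positive definite by Proposition 1. Also $\mathsf F(\lambda,0)=0$.

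For smooth $f(t,v)$, we write $f=O_*(t^e)$ if $f$ and all its derivatives under $t\partial_t$ and $\partial_v$ are $O(t^{e+\varepsilon})$ for each $\varepsilon>0$, uniformly for bounded $v$. Exponents add under products, and $D$ lowers the exponent by one. On a compact convex subset of its domain, a smooth map sends $O_*(1)$ functions that differ by $O_*(t^e)$ to functions that differ by $O_*(t^e)$.

**Lemma 2.** *For large $t$ there are functions $\bar X=O_*(t^{\alpha_A})$ and $\bar H$ of $(t,v)$ with*

$$\bar x\doteq D\bar X=\nabla\Phi_t(\bar H)+O(t^{-L}),\qquad\bar y\doteq D\bar H=-\nabla\Psi_t(\bar X),$$

$$\frac{\bar H}b=\lambda+O_*(t^{-c}),\qquad\frac{\bar y}{\dot b}=\lambda+O_*(t^{-c}),\qquad\bar x_i\sim\alpha_A(1-\alpha_B)\frac{a\log t}t.$$

*Proof.* Let $W(\cdot,z)$ be the smooth local inverse of $\mathsf F(\cdot,z)$ with $W(0,0)=\lambda$. Start from $x^0\doteq0$ and define

$$H^j\doteq b\,W(x^j,v/b),\quad y^j\doteq DH^j,\quad X^j_i\doteq a\log\frac{1-\sum_ly^j_l}{y^j_i},\quad x^{j+1}\doteq DX^j.$$

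Then $\nabla\Phi_t(H^j)=x^j$ and $-\nabla\Psi_t(X^j)=y^j$.

Put $h\doteq1-\alpha_A$, and suppose that $x^j=O_*(t^{-h})$. Then $H^j/b$ and $y^j/\dot b$ both equal $\lambda+O_*(t^{-c})$. Since $\lambda_i>0$, the function $X^j$ is defined for large $t$, and

$$X^j_i=a\big(-\log\dot b-\log\lambda_i+O_*(t^{-c})\big).$$

Thus $x^{j+1}=O_*(t^{-h})$ and $x^{j+1}_i=-\dot a\log\dot b+O(a/t)$. By induction, the three asymptotic formulas hold at every stage.

If $x^j-x^{j-1}=O_*(t^e)$, the same bound holds in turn for $(H^j-H^{j-1})/b$, $(y^j-y^{j-1})/\dot b$ and $(X^j-X^{j-1})/a$. Hence $x^{j+1}-x^j=O_*(t^{e-h})$. It follows that $x^{j+1}-x^j=O_*(t^{-(j+1)h})$. We take $(\bar X,\bar H)\doteq(X^j,H^j)$ with $(j+1)h>L$. □

### Energy Estimates

Set $\xi\doteq X-\bar X$ and $\zeta\doteq H-\bar H$. Following [1], we use the nonnegative convex potentials

$$\mathcal V\doteq\Phi_t(\bar H+\zeta)-\Phi_t(\bar H)-\nabla\Phi_t(\bar H)\cdot\zeta,\qquad\mathcal W\doteq\Psi_t(\bar X+\xi)-\Psi_t(\bar X)+\bar y\cdot\xi.$$

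Their gradients are taken in $\zeta$ and $\xi$, respectively, and $\partial_t$ holds these variables fixed. Equation 6 becomes

$$D\xi=\nabla\mathcal V+O(t^{-L}),\qquad D\zeta=-\nabla\mathcal W+O(t^{-L}).\tag{7}$$

In discrete time, we now interpolate $\xi$ and $\zeta$ linearly. From here on, $y_i\doteq-\partial_i\Psi_t(\bar X+\xi)$ for $1\le i\le k$. At times of play, this differs negligibly from the true probability. We complete $y$ and $\bar y$ to distributions on $\{0,\dots,k\}$ and define

$$E\doteq\mathcal V+\mathcal W,\qquad R\doteq\sqrt{E/b},\qquad\mathcal K\doteq a\sum_{i=0}^ky_i\log\frac{y_i}{\bar y_i}\ge0,\qquad p\doteq\dot b+\sum_{i=1}^ky_i,$$

$$\kappa\doteq\frac at,\qquad\sigma\doteq\sqrt\kappa+R,\qquad\omega\doteq\sqrt{\frac{\dot b}{ab}},\qquad\Omega\doteq\sqrt{\frac p{ab}}.$$

Here $R$ measures the amplitude of $x-\bar x$, and $\omega$ is the order of the frequency of small oscillations. For large $t$, we have $1/t\le\omega\le\Omega\le t^{-c}$.

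The implied constants in Lemmas 3, 4 and 7 depend only on the game, the rates and $v$. In a reduced game, the same is true of the time from which Lemmas 3 and 4 apply.

**Lemma 3.** *There is $R_0>0$ such that the following hold for large $t$ and all $(\xi,\zeta)$ with $R\le R_0$.*

*(a) $\mathcal V\asymp|\zeta|^2/b\asymp b|\nabla\mathcal V|^2$, $\ |\nabla\mathcal W|\lesssim b\Omega R$, and $|\xi|\lesssim t\sigma R$.*

*(b) $\zeta\cdot\nabla\mathcal V=(2+O(R))\mathcal V$, $\ \xi\cdot\nabla\mathcal W=\mathcal W+\mathcal K$, and $\mathcal K\lesssim ap\log t$.*

*(c) $t\partial_t\mathcal V=(-\hat\beta+O(R+t^{-c}))\mathcal V$ and $t\partial_t\mathcal W=-\hat\alpha\mathcal K+(\hat\gamma+O(p+t^{-c}))\mathcal W$.*

*(d) $\|\nabla^2\mathcal V\|\lesssim1/b$, $\ \|\nabla^2\mathcal W\|\lesssim b\Omega^2$, $\ |\partial_t\nabla\mathcal V|\lesssim\Omega R$, and $|\partial_t\nabla\mathcal W|\lesssim b\Omega^2R$.*

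*(e) If $R^2\le\kappa$, then $p\asymp\dot b$ and $\mathcal K=(1+O(R/\sqrt\kappa))\mathcal W$.*

*Proof.* **The potential $\mathcal V$.** Write $\mathsf C_s\doteq\mathsf C((\bar H+s\zeta)/b,v/b)$. Taylor's formula gives

$$\mathcal V=\frac1b\int_0^1(1-s)\,\zeta^\top\mathsf C_s\zeta\,ds,\qquad\nabla\mathcal V=\frac1b\int_0^1\mathsf C_s\zeta\,ds.$$

For $|\zeta|\le b$, the matrices $\mathsf C_s$ are bounded and uniformly positive definite. By convexity, $R\le R_0$ therefore forces $|\zeta|\le b$ if $R_0$ is small, and then $|\zeta|\lesssim bR$. Moreover, $\mathsf C_s=\mathsf C_0+O(R)$ and $t\partial_t\mathsf C_s=O(R+t^{-c})$. All the claims about $\mathcal V$ follow.

**The size of $\mathcal W$.** Let $\ell_i\doteq\log(\bar y_i/y_i)$ and $g(\ell)\doteq e^{-\ell}-1+\ell$. Substitution gives $\xi_i=a(\ell_i-\ell_0)$ and $\partial_{\xi_i}\mathcal W=\bar y_i-y_i=\bar y_ig'(\ell_i)$, as well as

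$$\mathcal W=a\sum_{i=0}^k\bar y_ig(\ell_i),\qquad\mathcal K=a\sum_{i=0}^k\bar y_i\big(\ell_ig'(\ell_i)-g(\ell_i)\big)=\xi\cdot\nabla\mathcal W-\mathcal W.$$

On the whole real line, $g'^2\le C(1+e^{-\ell})g$ and $|\ell|\le C(\sqrt g+g)$. The first inequality gives

$$|\nabla\mathcal W|^2\lesssim p\mathcal W/a\le(b\Omega R)^2.\tag{8}$$

Every $\bar y_i\gtrsim b/t$, so $g(\ell_i)\lesssim R^2/\kappa$. The second inequality then gives $|\ell_i|\lesssim R/\sqrt\kappa+R^2/\kappa$, which completes (a). It also proves (e), since $\ell g'-g=(1+O(|\ell|))g$ for bounded $\ell$. Finally, $\mathcal K\le a\sum_iy_i\log(1/\bar y_i)\lesssim ap\log t$, which completes (b).

**The time dependence of $\mathcal W$.** We may write

$$\mathcal W=a\log\Big(1+\sum_{i\ge1}\bar y_i(e^{-\xi_i/a}-1)\Big)+\sum_{i\ge1}\bar y_i\xi_i.$$

Thus $a\partial_a\mathcal W=-\mathcal K$ and $\partial_{\bar y_i}\mathcal W=a(g(\ell_i)-g(\ell_0))$. Each term $\bar y_i\partial_{\bar y_i}\mathcal W$ is $O(\mathcal W)$, and their sum over $i\ge1$ is $\mathcal W-ag(\ell_0)$.

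We have $ag(\ell_0)\lesssim p\mathcal W$. If $y_0\le1/2$, this holds because $p\ge1/2$. Otherwise $g(\ell_0)\lesssim(y_0-\bar y_0)^2$, and (8) applies. Since $t\dot{\bar y}_i=(\hat\gamma+O(t^{-c}))\bar y_i$ for $i\ge1$, part (c) follows.

For (d), we have $\|\nabla^2\mathcal W\|\le p/a=b\Omega^2$. The dependence on $a$ contributes $-(\hat\alpha/t)\nabla^2\mathcal W\,\xi=O(b\Omega^2R)$ to $\partial_t\nabla\mathcal W$. For $i,j\ge1$,

$$\bar y_j\partial_{\bar y_j}(\bar y_i-y_i)=\mathbf 1\{i=j\}(\bar y_i-y_i)+y_i(y_j-\bar y_jy_0/\bar y_0)=O(|\nabla\mathcal W|).$$

So the dependence on $\bar y$ contributes $O(b\Omega R/t)=O(b\Omega^2R)$. □

Let $\mu(t)$ be any one of

$$\mu_1\doteq-\hat\alpha,\qquad\mu_2\doteq(\hat\beta+\hat\gamma)/3,\qquad\mu_3\doteq(\hat\beta+\hat\gamma-\hat\alpha)/4.$$

In each case $\mu$ and $t\dot\mu$ are bounded. Define

$$E_\mu\doteq E+\mu\,\xi\cdot\zeta/t,\qquad\iota\doteq t^{-c}+p+t\Omega^2,$$

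with $c$ small. Lemma 3(a) gives $|\xi\cdot\zeta|\lesssim t\sigma E$, so $E_\mu=(1+O(\sigma))E$.

**Lemma 4.** *Let $t$ be large, and suppose that $R\le R_0$ between times $[t]$ and $t$. In discrete time, let $t$ be a noninteger. Then*

$$\dot\xi=\nabla\mathcal V+O(\Omega R+t^{1-L}),\qquad\dot\zeta=-\nabla\mathcal W+O(b\Omega^2R+t^{1-L}),\tag{9}$$

$$\frac d{dt}(\xi\cdot\zeta)=2\mathcal V-\mathcal W-\mathcal K+O\big((R+t^{-c}+\sigma t\Omega^2)E+t^{-L}\big),\tag{10}$$

$$t\dot E_\mu=(2\mu-\hat\beta)\mathcal V+(\hat\gamma-\mu)\mathcal W-(\hat\alpha+\mu)\mathcal K+O\big((R+\iota)E+t^{-L}\big).\tag{11}$$

*Proof.* In continuous time, (9) follows from (7). In discrete time, we work on the interval from $[t]$ to $t$, where $\dot\xi$ and $\dot\zeta$ are given by (7) at time $[t]$. On this interval $(\bar X+\xi)/a$ changes by $O(1/a)$, so $p$ and $\Omega$ change by bounded factors.

Let $R^*\doteq t^{1-L}+\sup R$, with the supremum over the interval. Lemma 3(a) gives $|\dot\xi|\lesssim R^*$ and $|\dot\zeta|\lesssim b\Omega R^*$. By Lemma 3(d), $\nabla\mathcal V$ changes by $O(\Omega R^*)$ and $\nabla\mathcal W$ by $O(b\Omega^2R^*)$.

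Since $\mathcal K\le|\xi||\nabla\mathcal W|\lesssim tb\Omega R^2$, parts (a) and (c) give $|\dot E|\lesssim b\Omega(R^*)^2$. Thus $R^2$ changes by $O(\Omega)(R^*)^2$, and so $R^*\lesssim R(t)+t^{1-L}$. This proves (9).

Equation 9 and Lemma 3(a,b) give (10), with an additional error $O(t^{2-L}bR)$. This error is absorbed, because $t^{2-L}bR\le E/t+bt^{5-2L}\le E/t+t^{-L}$.

In $\dot E=\partial_tE+\nabla\mathcal V\cdot\dot\zeta+\nabla\mathcal W\cdot\dot\xi$, the products $\nabla\mathcal V\cdot\nabla\mathcal W$ cancel. Hence

$$t\dot E=t\partial_tE+O(t\Omega^2E+t^{2-L}bR).$$

Also $t\dot E_\mu=t\dot E+\mu\frac d{dt}(\xi\cdot\zeta)+O(\sigma E)$. Lemma 3(c) and (10) now give (11). □

### Slow and Oscillating Trajectories

**Lemma 5.** *Every trajectory satisfies $R\to0$ and $\int^\infty\iota\,dt/t<\infty$. It is either* slow*, meaning $E=O(t^{-L})$, or* oscillating*, meaning $E\gtrsim t^{-3}$.*

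*Proof.* Since $\zeta=o(b)$, we have $\mathcal V=o(b)$. Since $x\to0$, we have $\xi=o(t)$ and $\bar y\cdot\xi=o(b)$. Lemma 1 gives $\Psi_t(\bar X+\xi)=o(b)$ at times of play, and this quantity changes by $O(1)$ within a round. Hence $\mathcal W\le\Psi_t(\bar X+\xi)+\bar y\cdot\xi=o(b)$, and $R\to0$.

Lemma 1 and $p(t)\asymp p([t])$ give $\int_T^{2T}p\,dt\lesssim b(T)$. Therefore

$$\int_T^{2T}\frac\iota t\,dt\lesssim T^{-c}+\frac{b(T)}T+\frac1{a(T)},$$

which is summable over dyadic $T$.

Take $\mu=\mu_1$ in (11). The term in $\mathcal K$ vanishes, and the other two coefficients have limits in $(-3,1)$. So eventually

$$|t\dot E_\mu|\le(3+C\iota)E_\mu+Ct^{-L}.\tag{12}$$

The function $F\doteq t^3\exp(C\int^t\iota\,du/u)E_\mu$ satisfies $F\asymp t^3E$ and $\dot F\ge-C't^{2-L}$. Thus $F-C'\int_t^\infty u^{2-L}du$ is nondecreasing from some time on. If it is positive at any such time, then $E\gtrsim t^{-3}$. Otherwise $E\lesssim t^{-L}$. □

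**Lemma 6.** *Let $\chi\doteq3\alpha_A+2\alpha_B-1$, and consider an oscillating trajectory.*

*(a) If $\chi>0$, then $E/\omega$ tends to a limit $\mathcal I\in(0,\infty)$.*

*(b) If $\chi\le0$, then $E=t^{(\alpha_B-2)/3+o(1)}$. For power laws, $E\asymp t^{(\alpha_B-2)/3}$.*

*Proof.* On such a trajectory, the error $t^{-L}$ is absorbed into $\iota E$. For $\mu=\mu_2$, the coefficients of $\mathcal V$ and $\mathcal W$ in (11) coincide, so

$$t\frac d{dt}\log E_\mu=\frac{2\hat\gamma-\hat\beta}3-(\hat\alpha+\mu_2)\frac{\mathcal K}{E_\mu}+O(R+\iota).\tag{13}$$

The first term tends to $(\alpha_B-2)/3$, and $\hat\alpha+\mu_2\to\chi/3$. We consider three cases.

1. **$\chi>0$.** Dropping the term in $\mathcal K$ gives $E\le t^{(\alpha_B-2)/3+o(1)}$. Equivalently, $R^2/\kappa\le t^{-\chi/3+o(1)}$.

   Whenever $R^2/\kappa\le t^{-c}$, Lemma 3(e) gives $\mathcal K=(1+O(t^{-c}))\mathcal W$ and $\iota\lesssim t^{-c}$, with a smaller $c$. Now take $\mu=\mu_3$ in (11) and replace $\mathcal K$ by $\mathcal W$. Both remaining coefficients equal $(\hat\gamma-\hat\alpha-\hat\beta)/2=t\dot\omega/\omega$. Hence

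   $$t\frac d{dt}\frac{E_{\mu_3}}\omega=O\Big(t^{-c}\frac E\omega+t^{1-L}\Big).\tag{14}$$

   Since $E\gtrsim t^{-3}$, the logarithm of $E_{\mu_3}/\omega$ has an integrable derivative. This proves (a).

2. **$\chi<0$.** Dropping the term in $\mathcal K$ now gives $E\ge t^{(\alpha_B-2)/3-o(1)}$. By Lemma 3(b) and $\int_T^{2T}p\,dt\lesssim b(T)$,

   $$\int_T^{2T}\frac{\mathcal K}{tE}\,dt\le T^{\alpha_A+\alpha_B-1-(\alpha_B-2)/3+o(1)}=T^{\chi/3+o(1)}.$$

   The term in $\mathcal K$ in (13) is therefore integrable against $dt/t$, and $E=t^{(\alpha_B-2)/3+o(1)}$.

3. **$\chi=0$.** Use (11) with $\mu=\mu_1$. There is no term in $\mathcal K$, and both coefficients tend to $(\alpha_B-2)/3$. The same conclusion follows.

In cases 2 and 3 we now have $R\le t^{-c}$, so all errors are integrable against $dt/t$. For power laws the coefficients are constant, and integrating again removes the $o(1)$. □

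By Lemmas 5 and 6, the ratio of amplitude to drift has a limit on every trajectory:

$$\varrho\doteq\lim_{t\to\infty}\frac R{\kappa\log t}=\begin{cases}0,&\text{slow},\\(\alpha_B\mathcal I^2\Lambda)^{1/4},&\text{oscillating and }\chi>0,\\\infty,&\text{oscillating and }\chi\le0.\end{cases}\tag{15}$$

The second line uses $R^4\sim\alpha_B\mathcal I^2/(tab^2)$. The third uses $R=t^{-(1+\alpha_B)/3+o(1)}$ and $(1+\alpha_B)/3\le(1-\alpha_A)/2$. Note that $\chi\le0$ implies $5\alpha_A+2\alpha_B<3$, and hence $\Lambda=\infty$.

**Lemma 7.** *There are constants $0<\varrho_-<\varrho_+<\infty$ and $K$, depending only on the game, the rates and $v$, with the following properties.*

*(a) If $\varrho<\varrho_-$, the trajectory is stable.*

*(b) If $\varrho>\varrho_+$, the trajectory switches. More precisely, for large $T$ and each $0\le i\le k$, the average of $\operatorname{loss}_i([t])$ over $[T,T+KT\sigma(T)]$ is $\gtrsim R(T)$.*

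*Proof.* By Lemma 1, the actions $A_i$ with $i>k$ are eventually strictly worse than $A_0$. Equation 7 and Lemma 2 give

$$x_i=\bar x_i+D\xi_i\ge\big(\alpha_A(1-\alpha_B)-C\varrho-o(1)\big)\kappa\log t$$

when $\varrho$ is finite. This proves (a).

In (b), the trajectory is oscillating. Let $\langle\cdot\rangle$ denote the average over the stated window. The window has length $o(T)$, so (12) gives $E\sim E(T)$, $R\sim R(T)$ and $\sigma\sim\sigma(T)$ uniformly on it.

We average (10). The left side contributes $O(E(T)/K)$, because $|\xi\cdot\zeta|\lesssim t\sigma E$. The error contributes $o(E(T))$, because $\int_T^\infty\Omega^2dt\to0$. Since $2\mathcal V-\mathcal W-\mathcal K\le3\mathcal V-E$, we obtain

$$3\langle\mathcal V\rangle\ge\big(1-C/K-o(1)\big)E(T).$$

For large $K$, this gives $\langle|\nabla\mathcal V|^2\rangle\gtrsim R(T)^2$. Since $|\nabla\mathcal V|\lesssim R(T)$, it follows that $\langle|\nabla\mathcal V|\rangle\ge c_1R(T)$, with $c_1$ independent of $K$.

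We have $x([t])=\bar x([t])+\dot\xi$, and (9) gives $\dot\xi=\nabla\mathcal V+o(R(T))$. Also $|\langle\dot\xi\rangle|\lesssim R(T)/K$, by Lemma 3(a). Therefore, with $x$ evaluated at $[t]$,

$$\langle|x|\rangle\ge\big(c_1-C/\varrho-o(1)\big)R(T),\qquad|\langle x\rangle|\le\big(C/K+C/\varrho+o(1)\big)R(T).$$

Finally, $\operatorname{loss}_0\ge\frac1{2k}\sum_i(|x_i|-x_i)$, and $\operatorname{loss}_i=\operatorname{loss}_0+x_i$ for $1\le i\le k$. Choosing $K$ and $\varrho_+$ large proves (b). □

### The Set of Slow Trajectories

**Lemma 8.** *Consider the system (2), or the system (6) in a reduced game with fixed $v$. The map from the initial state to the state at time $t$ is a diffeomorphism. For measurable sets $\mathcal Z_t$, the initial states whose trajectories lie in $\mathcal Z_t$ for all large integers $t$ have measure at most $\liminf_t\operatorname{Leb}(\mathcal Z_t)$.*

*Proof.* Both systems have the form $Dz=\mathsf S\nabla f_t(z)$, where $\mathsf S$ is skew-symmetric and $f_t$ is smooth and convex with bounded gradient. Put $\Sigma\doteq\nabla^2f_t$. In continuous time, the flow is complete and has divergence $\operatorname{tr}(\mathsf S\Sigma)=0$.

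In discrete time, one step has Jacobian determinant

$$\det(I+\mathsf S\Sigma)=\det(I+\Sigma^{1/2}\mathsf S\Sigma^{1/2})\ge1,$$

because the eigenvalues of a real skew-symmetric matrix are imaginary and come in conjugate pairs (cf. [5]). The step is a bounded perturbation of the identity, so it is proper. By Hadamard's theorem, a proper local diffeomorphism of Euclidean space is a diffeomorphism.

In either case, the preimage of $\mathcal Z_t$ has measure at most $\operatorname{Leb}(\mathcal Z_t)$. Fatou's lemma completes the proof. □

**Lemma 9.** *The initializations of slow trajectories form a null set. In a reduced game, there is exactly one for each $v$.*

*Proof.* **Measure zero.** On a slow trajectory, $|\xi|+|\zeta|\lesssim tR\lesssim t^{1-L/2}$. The reference has $v$-derivative $O(t)$, and $v(t)-v$ is negligible. Fix an integer $n>|v|$. For large $t$, the score vector $U\in\mathbb R^d$ then satisfies

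$$|U|\le t^2,\qquad|v(t)|\le n,\qquad\big|(X,H)-(\bar X,\bar H)(t,v(t))\big|\le t^{2-L/2}.$$

The functions in (3) can be completed to a linear coordinate system on $\mathbb R^d$. So these conditions define a set of volume $O(t^{2d+2k(2-L/2)})$, which tends to zero. We apply Lemma 8 and take the union over $n$.

**The linearized system.** Now fix a reduced game and $v$. With $z\doteq(\xi,\zeta)$, Equation 6 reads

$$Dz=\mathsf S\Sigma_tz+\mathsf N_t(z),\qquad\Sigma_t\doteq\operatorname{diag}\big(\nabla^2\Psi_t(\bar X),\nabla^2\Phi_t(\bar H)\big).$$

Here $|\mathsf N_t(0)|\lesssim t^{-L}$. The third derivatives of $\Psi_t$ and $\Phi_t$ are uniformly bounded, so

$$|\mathsf N_t(z)-\mathsf N_t(z')|\lesssim(|z|+|z'|)\,|z-z'|.$$

By Lemma 2, the blocks of $\Sigma_t$ are $(\dot b/a)(\operatorname{diag}\lambda+O_*(t^{-c}))$ and $b^{-1}(\mathsf C(\lambda,0)+O_*(t^{-c}))$. Both scalar factors have exponents in $(-2,0)$. Hence, for large $t$, we have $t^{-2}I\preceq\Sigma_t\preceq I$, and $t^2\Sigma_t$ increases in the semidefinite order.

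With $\Sigma$ frozen, the flow $\dot z=\mathsf S\Sigma z$ preserves $z^\top\Sigma z$. The step $z\mapsto z+\mathsf S\Sigma z$ increases it by $(\mathsf S\Sigma z)^\top\Sigma(\mathsf S\Sigma z)\ge0$. Thus $t^2z^\top\Sigma_tz$ is nondecreasing along solutions of $Dz=\mathsf S\Sigma_tz$. The map $\Gamma(t,u)$ that takes such a solution from time $u$ back to time $t\le u$ therefore satisfies $\|\Gamma(t,u)\|\le u$.

**Existence and uniqueness.** By variation of constants, a path with $|z(t)|=O(t^{-5})$ is a solution for $t\ge T$ exactly when

$$z(t)=-\sum_{u\ge t}\Gamma(t,u+1)\,\mathsf N_u(z(u))\qquad(t\ge T).$$

In continuous time, the right side is $-\int_t^\infty\Gamma(t,u)\mathsf N_u(z(u))\,du$.

Consider the unit ball for the norm $\sup_{t\ge T}t^5|z(t)|$. On this ball, the right side has norm $O(T^{-3})$ and Lipschitz constant $O(T^{-3})$. It therefore has a unique fixed point for every large $T$.

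By Lemma 8, the fixed point extends back to time $1$. It has $E\lesssim|z|^2\le t^{-10}$, so it is slow by Lemma 5. Conversely, any two slow trajectories lie in the ball for a common large $T$. They agree from time $T$ on, and hence at time $1$. □

### Proofs of the Main Results

**Proof of Theorem 1.** Lemma 1 gives $q\to q^\star$. Lemmas 5 and 6 give $E\to0$ on every trajectory. Since $a\bar y_0g(\ell_0)\le E$ and $\bar y_0\to1$, we obtain $y_0\to1$.

1. **$\Lambda=0$.** Here $\chi>0$, and (15) gives $\varrho=0$ on every trajectory. Lemma 7(a) proves (i).
2. **$\Lambda=\infty$.** Every oscillating trajectory has $\varrho=\infty$, so it switches by Lemma 7(b). Almost every trajectory is oscillating by Lemmas 5 and 9. This proves (ii). □

**Proof of Theorem 2.** If $\Lambda=\infty$, then (15) and Lemma 7 show that slow trajectories are stable and all others switch. Lemma 9 proves (i). Now let $0<\Lambda<\infty$, so that $\chi>0$.

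1. **Finite measure.** A trajectory that does not switch has $\varrho\le\varrho_+$. By Lemma 3(a), it eventually satisfies

   $$|\xi|\le Ct\kappa^{3/2}\log t,\qquad|\zeta|\le Cb\kappa\log t,$$

   with $C$ independent of the trajectory. The volume of this region is a constant times $(tb\kappa^{5/2}\log^2t)^k$, and this power tends to $\Lambda^{-k/2}$. Lemma 8 gives finite measure.

2. **An open stable set.** Choose $\varepsilon\in(0,1/4)$ with $(4\alpha_B\varepsilon^2\Lambda)^{1/4}<\varrho_-$. Let $T$ be a large integer, and suppose that $E(T)<\varepsilon\omega(T)$.

   As long as $E\le\omega$, we have $R\le R_0$ and $R^2/\kappa\le t^{-\chi/2+o(1)}$. So (14) holds with uniform constants. It shows that $E_{\mu_3}/\omega$, and hence $E/\omega$, changes by $O(T^{-c})$ in total. By continuity, $E\le2\varepsilon\omega$ for all $t\ge T$.

   Thus $\varrho<\varrho_-$, and the trajectory is stable. By Lemma 8, the condition $E(T)<\varepsilon\omega(T)$ defines a nonempty open set of initializations. □

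**Proof of Proposition 2.** For power laws, $\Lambda\in\{0,\infty\}$. A switching trajectory therefore has $\Lambda=\varrho=\infty$ and is oscillating.

Lemma 6 gives $R\asymp t^{-(1+\alpha_A+2\alpha_B)/4}$ if $\chi>0$, and $R\asymp t^{-(1+\alpha_B)/3}$ if $\chi\le0$. The first exponent minus the second is $\chi/12$, so $R\asymp t^{-\delta}$ in both cases. Comparing $R$ with $\sqrt\kappa\asymp t^{-(1-\alpha_A)/2}$ gives $\sigma\asymp t^{-\delta'}$.

The pointwise bound follows from $\operatorname{loss}_i\le2|x|\lesssim\kappa\log t+R\lesssim R$.

For the lower bounds, cover all but $o(T)$ of $[T,2T]$ by consecutive windows from Lemma 7(b). There are $\asymp T^{\delta'}$ of them. On each window, the average of $\operatorname{loss}_i$ is $\gtrsim T^{-\delta}$ for every $0\le i\le k$, which gives the stated average over $[T,2T]$. It also shows that no action is a best response throughout a window, so each window contains a change. □
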